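# A Hold-Out Proof of the False Alarm Bound for Kernel Ellipsoidal Trimming

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ellipsoidal trimming declares an observation to be an outlier when it falls outside an ellipsoid fitted in a kernel-defined feature space. Dolia, Harris, Shawe-Taylor and Titterington bounded the probability of a false alarm by means of Rademacher complexity theory. A short, self-contained proof of their bound is given, with no additional assumption and no loss in the constants. The sample is split in all possible ways, the worst ellipsoid is selected on one part, and its false alarms are counted on the other. The argument needs no ghost sample, contraction lemma or bounded differences inequality. Its only concentration estimate is the exponential moment bound for a Bernoulli variable.

*Key words:* minimum volume covering ellipsoid, novelty detection, kernel methods, margin bound, hold-out estimate

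## 1 Introduction

A novelty detector is fitted to observations of normal behaviour and raises an alarm when a new observation looks atypical. Its acceptance region should be small, but a region that follows the sample too closely will reject many normal observations. A guarantee on the false alarm probability is therefore needed.

The Kernel Minimum Volume Covering Ellipsoid (KMVCE) method of Dolia et al. (2007) carries the ellipsoidal trimming of Titterington (1978) into a feature space; see also Dolia et al. (2006). Its main statistical guarantee is Theorem 8 of Dolia et al. (2007). This bounds the false alarm probability in terms of the slacks of the training points, the retained eigenvalues and the observed diagonal of the kernel matrix. The kernel need not be bounded, and the feature space need not have finite dimension.

The original proof applies the theory of Bartlett and Mendelson (2002). The simplest earlier route known to us is the textbook form of that theory (Mohri et al., 2018; see also Bandeira et al., 2026). It combines McDiarmid's inequality, symmetrization with a ghost sample, the contraction lemma of Ledoux and Talagrand (1991), and a second moment calculation.

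In this paper we keep only the last of these four steps. For each subset of the sample, we select the ellipsoid whose false alarm probability is most underestimated by that subset. Adding a point to the subset can only lower the score given to that point. This observation compares the errors outside the subset with the slacks inside it, and the number of errors outside is conditionally binomial.

The closest earlier argument known to us is the binomial bagging of Hanneke and Shaeiri (2026). They run empirical risk minimization on all subsets and compare retained with omitted errors through the signs that encode the subset. Their result concerns an aggregated classifier for a VC class, and reaches high probability through martingales over sample prefixes. Here the subsets serve only in the analysis, and the conclusion is uniform over all ellipsoids of bounded norm. The use of convexity to average dependent hold-out estimates is also known. It goes back to Hoeffding (1963), and was applied to cross-validation by Blum et al. (1999) and to subagging by Cornec (2010).

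Section 2 recalls the KMVCE score. Section 3 states and proves the bound. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2 The ellipsoid in the feature space

This section fixes notation and writes the score as a linear function of a matrix. Its contents are standard.

Let $x_1,\dots,x_n$ be independent observations from a distribution $\mathcal D$. Let $\phi$ be a measurable feature map into a Euclidean space or $\ell_2$, with kernel $\kappa(x,z)=\phi(x)'\phi(z)$. Write $\mathbf X$ for the matrix with rows $\phi(x_i)'$, and put $\mathbf K=\mathbf X\mathbf X'$ and $\boldsymbol\kappa_x=\mathbf X\phi(x)$.

The origin-centered algorithm produces weights $\alpha_i\ge0$ summing to one. Set
$$
\mathbf A=\operatorname{diag}(\sqrt{\alpha_1},\dots,\sqrt{\alpha_n}),\qquad \mathbf M=\mathbf X'\mathbf A^2\mathbf X .
$$
The algorithm retains $m$ positive eigenvalues $\lambda_j$ of $\mathbf{AKA}$, with orthonormal eigenvectors $v_j$. As in kernel principal component analysis (Schölkopf et al., 1998), put $u_j=\lambda_j^{-1/2}\mathbf X'\mathbf Av_j$. Substitution shows that the $u_j$ are orthonormal and that $\mathbf Mu_j=\lambda_ju_j$. The score is
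$$
d(\phi(x),\alpha)=\sum_{j=1}^m\lambda_j^{-2}(v_j'\mathbf A\boldsymbol\kappa_x)^2=\phi(x)'W_\alpha\phi(x),
\qquad W_\alpha=\sum_{j=1}^m\lambda_j^{-1}u_ju_j'. \tag{1}
$$
If the feature space has dimension $m$, then $W_\alpha=\mathbf M^{-1}$, and (1) is Theorem 3 of Dolia et al. (2007).

For any matrix $W$ of finite Frobenius norm, define
$$
d_W(x)=\phi(x)'W\phi(x)=\langle W,\phi(x)\phi(x)'\rangle_F .
$$
This linearization is the one used by Dolia et al. (2007), following Shawe-Taylor et al. (2002). We need only the identities
$$
\|\phi(x)\phi(x)'\|_F=\kappa(x,x),\qquad \|W_\alpha\|_F^2=\sum_{j=1}^m\lambda_j^{-2}. \tag{2}
$$

## 3 Probabilistic bound using hold-out samples

We first recall the one concentration estimate that is required, and then prove the bound.

### 3.1 The exponential moment of a Bernoulli variable

**Lemma 1** (Hoeffding, 1963). *If $B$ is a Bernoulli variable with mean $p$, then $\mathbb E\,e^{t(p-B)}\le e^{t^2/8}$ for all real $t$.*

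**Proof:** The logarithm of the left side is $\psi(t)=tp+\ln(1-p+pe^{-t})$. We have $\psi(0)=\psi'(0)=0$ and $\psi''=q(1-q)\le1/4$, where $q=pe^{-t}/(1-p+pe^{-t})$. $\square$

### 3.2 The false alarm probability

For a threshold $m$ and a margin $\gamma$, write
$$
p(W)=P_{x\sim\mathcal D}\big(d_W(x)>m+\gamma\big),\qquad z_+=\max(z,0).
$$

**Theorem 2.** *Fix $\delta\in(0,1)$, $m\in\mathbb N$ and $C,\gamma>0$. With probability at least $1-\delta$ over the sample, every $W$ with $\|W\|_F\le C$ satisfies*
$$
p(W)\le\frac1{n\gamma}\sum_{i=1}^n(d_W(x_i)-m)_+
+\frac{2C}{n\gamma}\sqrt{\sum_{i=1}^n\kappa(x_i,x_i)^2}
+2\sqrt{\frac{\ln(1/\delta)}{2n}}+\frac1{2\sqrt n}. \tag{3}
$$

**Proof:** We first let $W$ range over a fixed finite list of matrices of norm at most $C$. Put $s_i(W)=(d_W(x_i)-m)/\gamma$, so that $x_i$ raises an alarm exactly when $s_i(W)>1$. For $I\subseteq\{1,\dots,n\}$, let $W_I$ be the first matrix in the list that maximizes
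$$
F_I(W)=n\,p(W)-2\sum_{i\in I}s_i(W)_+ .
$$
Thus $W_I$ depends on the sample only through $(x_i)_{i\in I}$. Let
$$
N_I=\#\{i\notin I:\ s_i(W_I)>1\}
$$
count its alarms on the held-out points.

Write $\mathbb E_I$ for the average over all $2^n$ subsets, with the sample fixed. Each index lies in half of the subsets, so every $W$ in the list satisfies
$$
n\,p(W)-\sum_{i=1}^ns_i(W)_+=\mathbb E_IF_I(W)\le\mathbb E_IF_I(W_I)=2G+2H+R, \tag{4}
$$
where
$$
\begin{aligned}
G&=\mathbb E_I\Big[N_I-\sum_{i\in I}s_i(W_I)_+\Big],\\
H&=\mathbb E_I\big[(n-|I|)\,p(W_I)-N_I\big],\\
R&=\mathbb E_I\big[(2|I|-n)\,p(W_I)\big].
\end{aligned}
$$
The variable $2|I|-n$ is symmetric with variance $n$, so $R\le\mathbb E_I(2|I|-n)_+\le\sqrt n/2$.

*The gap $G$ between held-out alarms and retained slacks.* For $i\notin I$, put $a=s_i(W_I)$ and $b=s_i(W_{I\cup\{i\}})$. Then $b\le a$. Indeed, passing from $F_I$ to $F_{I\cup\{i\}}$ subtracts $2a_+$ at $W_I$ and $2b_+$ at $W_{I\cup\{i\}}$. If $b>a$, these are different matrices and $W_I$ loses no more than its rival. It would therefore still be preferred, also in the event of a tie, which is a contradiction.

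It follows that
$$
\mathbf 1\{a>1\}-b_+\le a-b, \tag{5}
$$
because the left side is at most $0$ when $a\le1$, and at most $1-b$ when $a>1$.

Let $\sigma_i=1$ for $i\notin I$ and $\sigma_i=-1$ for $i\in I$. Under $\mathbb E_I$ these are independent signs with mean zero. Summing (5) over all pairs $(I,i)$ with $i\notin I$ and dividing by $2^n$ gives
$$
\begin{aligned}
G\le\mathbb E_I\sum_{i=1}^n\sigma_is_i(W_I)
&=\frac1\gamma\,\mathbb E_I\Big\langle W_I,\sum_{i=1}^n\sigma_i\phi(x_i)\phi(x_i)'\Big\rangle_F\\
&\le\frac C\gamma\Big(\mathbb E_I\Big\|\sum_{i=1}^n\sigma_i\phi(x_i)\phi(x_i)'\Big\|_F^2\Big)^{1/2}
=\frac C\gamma\sqrt{\sum_{i=1}^n\kappa(x_i,x_i)^2}.
\end{aligned} \tag{6}
$$
Here $m$ drops out because $\mathbb E_I\sigma_i=0$. The second line uses the Cauchy–Schwarz inequality, the orthogonality of the signs and (2). Note that (6) holds for every sample.

*The hold-out error $H$.* Fix $I$ and condition on $(x_i)_{i\in I}$. Then $W_I$ is fixed, and $N_I$ is binomial with parameters $n-|I|$ and $p(W_I)$. Let $\mathbb E$ denote expectation over the sample. Convexity of the exponential and Lemma 1 give
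$$
\mathbb E\,e^{tH}\le\mathbb E_I\,\mathbb E\,e^{t[(n-|I|)p(W_I)-N_I]}\le e^{nt^2/8}.
$$
For $u>0$, Markov's inequality with $t=4u/n$ yields $P(H>u)\le e^{-2u^2/n}$. Hence $H\le\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$. Substituting the three bounds into (4) proves (3) for the finite list.

*Passage to the whole ball.* Choose a dense sequence in $\{W:\|W\|_F\le C\}$. The events that (3) holds for its first $k$ terms decrease with $k$, and each has probability at least $1-\delta$. So does their intersection. Given $W$ in the ball, take terms $W_j$ of the sequence converging to $W$. Then $d_{W_j}\to d_W$ pointwise. The right side of (3) converges, while $p(W)\le\liminf_jp(W_j)$ by Fatou's lemma. Thus (3) holds for every $W$ on that intersection. $\square$

**Corollary 3** (Dolia et al., 2007, Theorem 8). *Fix $\delta,m,C,\gamma$ as above. With probability at least $1-\delta$, whenever the retained eigenvalues satisfy $\sum_{j=1}^m\lambda_j^{-2}\le C^2$, we have*
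$$
\begin{aligned}
P_{x\sim\mathcal D}\big(d(\phi(x),\alpha)>m+\gamma\big)\le{}&\frac1{n\gamma}\sum_{i=1}^n\big(d(\phi(x_i),\alpha)-m\big)_+\\
&+\frac{4C}{n\gamma}\sqrt{\sum_{i=1}^n\kappa(x_i,x_i)^2}+3\sqrt{\frac{\ln(2/\delta)}{2n}}.
\end{aligned}
$$
*The same holds with $2C$ in place of $4C$.*

**Proof:** By (1) and (2), we may take $W=W_\alpha$ in (3). Since $\ln(2/\delta)>1/2$, the last two terms of (3) sum to at most $3\sqrt{\ln(2/\delta)/(2n)}$. $\square$

No optimality of $\alpha$ has been used, so the corollary applies after any number of iterations and with a truncated spectrum. For a Gaussian kernel the diagonal entries equal one, and the second term of (3) becomes $2C/(\gamma\sqrt n)$.

## 4 Comparison with earlier proofs

The proof printed by Dolia et al. (2007) is brief because it quotes their Theorems 5–7. The table compares Section 3 with the streamlined version of those results in Mohri et al. (2018), once their proofs are included.

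| Task | Rademacher proof | Section 3 |
|---|---|---|
| Relate alarms to slacks | Introduce a bounded Lipschitz ramp, then remove it by the contraction lemma, proved one coordinate at a time | Sum the scalar inequality (5) |
| Relate the distribution to the sample | Draw a ghost sample and symmetrize | Average over subsets, as in (4) |
| Obtain high probability | Apply McDiarmid's inequality, proved by martingales, to a supremum | Bound the exponential moment of a binomial count |
| Obtain the observed kernel diagonal | Apply McDiarmid's inequality to the empirical Rademacher complexity | Nothing further, since (6) holds for every sample |
| Bound the linear term | Second moment calculation | The same calculation |

The two applications of McDiarmid's (1989) inequality can be merged into one, but the resulting proof still needs that inequality, symmetrization and contraction. Section 3 does not reprove these tools. In particular, it never shows that a supremum concentrates about its mean.

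The pairing of $I$ with $I\cup\{i\}$ is related to the two-point step in proofs of the contraction lemma, such as that of Meir and Zhang (2003). Those proofs change the objective, and hence its maximizers, as each coordinate is treated. Here one family $(W_I)$ serves all coordinates at once, and the same family supplies the independence used for $H$. This is possible because the slack is monotone in the score, which gives $b\le a$ by the familiar exchange argument for penalized optimization.

The second line of (6) is the calculation of Bartlett and Mendelson (2002). The coefficient $2C$ is also available from the textbook proof, so the contribution here is the argument rather than that constant.

Hanneke and Kontorovich (2026) also study solutions obtained by deleting sample points. They prove a faster rate for the realizable hard-margin support vector machine, using an entropy induction and a ghost sample. Their theorem concerns that particular solution and does not provide a uniform bound with slacks.

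## 5 Conclusions

The false alarm bound for the KMVCE follows at full strength from a hold-out estimate averaged over all splits of the sample. The complexity term comes from a deterministic inequality, and the confidence term from a binomial count. Since the proof uses only the linearity of $d_W$ in $W$, it applies equally to any norm-bounded linear score in a separable Hilbert space.
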